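# The Limits of Robustness for KSD-Bayes with a Fixed Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** KSD-Bayes replaces the likelihood with a kernel Stein discrepancy. It is conjugate for exponential families, and a suitable kernel bounds the influence of infinitesimal contamination. We ask how much finite contamination the best data-independent kernel can absorb when the parameter is a $d\times d$ Gaussian precision matrix with eigenvalues in $[1,\kappa]$. Suppose the centre and spread of the large-sample posterior must both stay within a factor of two of their uncontaminated values. For fixed $d$, the answer has order $\kappa^{-\min(d,4)/4}$, up to a factor $\sqrt{\log\kappa}$ when $d=2$. From dimension four onwards, therefore, no kernel improves on the rate of a weighted linear one. For rotation-invariant scalar kernels, the same rate governs the centre alone. For $d\ge 8$ we also show that contamination of order $\kappa^{-(d-3)/(d+1)}$ can give two very different Gaussians identical population values for any fixed number of prescribed pairwise V-statistics, and hence identical loss functions.

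## 1 Introduction

Robust inference usually costs computation, because deciding which observations to distrust requires a fitted model. KSD-Bayes (Matsubara et al., 2022) appears to avoid this cost. Its loss needs no normalising constant and is quadratic in the natural parameter, so the posterior comes from one linear solve. With a suitably weighted kernel, that posterior is also *globally bias-robust*: its derivative with respect to the contamination proportion, taken at zero, is bounded over all positions of the contaminant.

A bounded derivative does not say what proportion of contamination is harmless. The kernel is an infinite-dimensional design choice, so one might hope that some kernel absorbs a fixed proportion, as the median does. This paper tests that hope on the Gaussian graphical model, with precision eigenvalues in $[1,\kappa]$ and a kernel chosen before the data are seen. There are three findings.

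1. If the posterior centre and spread must both be stable, the largest contamination level that any kernel tolerates has the following order.

| $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| $\kappa^{-1/4}$ | $\kappa^{-1/2}$, up to $\sqrt{\log\kappa}$ | $\kappa^{-3/4}$ | $\kappa^{-1}$ |

2. Explicit rotation-invariant scalar kernels attain these powers of $\kappa$. Within that class, dropping the requirement on the spread does not improve them.

3. For $d\ge8$, no procedure based on a fixed number of prescribed pairwise V-statistics keeps even its centre stable beyond order $\kappa^{-(d-3)/(d+1)}$. For ordinary averages and $d\ge6$, the limit is $\kappa^{-1}$.

The estimation problem itself imposes no such limit. Under contamination $\epsilon$, the medians of $|v\cdot X|$ determine every directional variance to a factor $1+O(\epsilon)$, whatever the value of $\kappa$. The obstruction comes from the smoothing effect of integration over hyperplanes, which prevents fixed features from measuring the thickness of a thin distribution with unknown orientation.

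Section 2 reviews KSD-Bayes and earlier guarantees. Section 3 defines stability, introduces our kernels and sets out the limitations of the analysis. Section 4 states the results and Section 5 discusses them. Proofs are given in the supplement.

## 2 Background

**Standing Assumptions.** The dimension $d\ge1$ is fixed and $\kappa\ge16$. The model is $\mathbb P_\theta=\mathcal N(0,\theta^{-1})$, with true parameter in $\Theta_\kappa=\{\theta: I\preceq\theta\preceq\kappa I\}$. A *kernel* is a matrix-valued reproducing kernel $K$ whose Hilbert space $\mathcal H$ consists of $C^1$ vector fields, with $|h(x)|+|\nabla h(x)|$ bounded by one polynomial in $|x|$ over the unit ball. It may depend on $d$, $\kappa$, the sample size and the contamination level. Except in Corollary 2, it may not depend on the data.

This class contains the $C_b^{1,1}$ kernels used by Matsubara et al. (2022).

### 2.1 Notation

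The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ unless stated otherwise. Matrices and operators carry the Hilbert–Schmidt norm. We write $\mathbb E_u$ for the average over a uniform unit vector $u$, and $\varphi_s$ for the $\mathcal N(0,s)$ density. For measures $\mu,\nu$ we write $\mu(g)=\int g\,d\mu$ and $q(\mu,\nu)=\iint q\,d\mu\,d\nu$. A point in place of a measure denotes a point mass. Finally,

$$
\theta_{u,\lambda}=I+(\lambda-1)uu^\top,\qquad
r_d(\kappa)=\begin{cases}\kappa^{-\min(d,4)/4},&d\ne2,\\ \sqrt{(\log\kappa)/\kappa},&d=2,\end{cases}
$$

and $\mathbb P_{u,\lambda}$ abbreviates $\mathbb P_{\theta_{u,\lambda}}$.

### 2.2 KSD-Bayes

Define $\Phi(x):\mathbb R^d\to\mathcal H$ and $b(x)\in\mathcal H$ by $\langle h,\Phi(x)v\rangle=h(x)\cdot v$ and $\langle h,b(x)\rangle=\nabla\cdot h(x)$. For a distribution $\mathbb P$ and a symmetric matrix $U$, put

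$$
A(\mathbb P)U=\int\Phi(x)Ux\,d\mathbb P,\qquad b(\mathbb P)=\int b\,d\mathbb P,\qquad \Lambda(\mathbb P)[U]=\|A(\mathbb P)U\|^2 .
$$

The Langevin kernel Stein discrepancy is then

$$
\operatorname{KSD}^2(\mathbb P_\theta\|\mathbb P)=\|b(\mathbb P)-A(\mathbb P)\theta\|^2 . \tag{1}
$$

Stein's identity reads $b(\mathbb P_\theta)=A(\mathbb P_\theta)\theta$. When the quadratic form $\Lambda(\mathbb P)$ is positive definite, let $T(\mathbb P)$ be the minimiser of (1) over symmetric matrices.

KSD-Bayes multiplies the prior by $\exp\{-\beta n\operatorname{KSD}^2(\mathbb P_\theta\|\mathbb P_n)\}$, where $\mathbb P_n$ is the empirical measure. A Gaussian prior gives a Gaussian posterior, and the data add $2\beta n\Lambda(\mathbb P_n)$ to its precision. For independent data from $\mathbb P$, the law of large numbers shows that the posterior mean tends to $T(\mathbb P)$ and that $n^{-1}$ times the precision tends to $2\beta\Lambda(\mathbb P)$.

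### 2.3 Existing Guarantees

Bounded influence was proved for minimum Stein discrepancy estimators by Barp et al. (2019) and for KSD-Bayes by Matsubara et al. (2022). Analogous results for conjugate weighted score matching are due to Altamirano et al. (2023) and Bharti et al. (2026). Liu and Briol (2024) study contamination in kernel Stein tests.

On the negative side, Koehler et al. (2023) bound the efficiency of score matching, and Cribeiro-Ramallo et al. (2025) bound the accuracy with which the value of a KSD can be estimated. We know of no earlier bound on contamination tolerance that holds over all kernels.

The closest precedent for our lower-bound method is Diakonikolas et al. (2017). They hide a moment-matched distribution along a random direction to defeat approximate statistical queries as $d\to\infty$. We borrow the hidden direction. Here, however, the dimension is fixed, the statistics are known exactly, and they may be quadratic in the distribution.

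## 3 Methodology

### 3.1 Stability under Finite Contamination

Let $\mathcal B_\epsilon(\theta)$ be the set of mixtures $(1-\epsilon)\mathbb P_\theta+\epsilon\mathbb Q$, where $\mathbb Q$ is any distribution with finite moments of all orders. These sets increase with $\epsilon$.

**Definition 1 (Stability).** Consider a kernel for which $\Lambda(\mathbb P)$ is positive definite for all $\theta\in\Theta_\kappa$ and $\mathbb P\in\mathcal B_\epsilon(\theta)$. At level $\epsilon$, it is

- *centre-stable* if $\tfrac12\theta\preceq T(\mathbb P)\preceq2\theta$ for all such $\theta$ and $\mathbb P$;
- *spread-stable* if $\tfrac14\Lambda(\mathbb P_\theta)\preceq\Lambda(\mathbb P)\preceq4\Lambda(\mathbb P_\theta)$ for all such $\theta$ and $\mathbb P$;
- *stable* if both hold.

Centre-stability says that every fitted directional variance is correct to a factor of two. Spread-stability says that contamination changes no asymptotic posterior standard deviation by more than a factor of two.

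We call $K$ *isotropic* if $K=kI$ for a scalar kernel with $k(Ox,Oy)=k(x,y)$ for all orthogonal $O$. A radial inverse multiquadric kernel with a radial scalar weight is an example.

### 3.2 Ridge Kernels

Let $\mathcal T=\{1,2,4,\dots\}\cap[1,\kappa]$, and set

$$
e_\tau(x,y)=e^{-\tau(|x|^2+|y|^2)/2},\qquad w_v(x,y)=e^{-\kappa\{(v\cdot x)^2+(v\cdot y)^2\}/2}.
$$

The weighted linear kernel is $k_0=(x\cdot y)\,e_1$. We use the isotropic kernel $K_\star=k_\star I$, where

$$
k_\star=\begin{cases}
xy\sum_{\tau\in\mathcal T}\tau^{3/2}e_\tau,&d=1,\\
k_0+\kappa^{1/2}(x\cdot y)\,\mathbb E_v[w_v]\sum_{\tau\in\mathcal T}\tau^{1/2}e_\tau,&d=2,\\
k_0+\kappa^{3/2}e_1\,\mathbb E_v[(v\cdot x)(v\cdot y)w_v],&d=3,\\
k_0,&d\ge4.
\end{cases}
$$

The ridge factor $w_v$ gives extra weight to pairs of observations that lie in a common thin slab.

### 3.3 Limitations of the Analysis

Our results concern population quantities, apart from Corollary 1, and we do not track how constants depend on $d$. A factor $\sqrt{\log\kappa}$ separates our bounds when $d=2$.

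For non-isotropic kernels with $d\ge2$, the sharp bound uses spread-stability. For the centre alone we obtain a weaker exponent when $d\ge8$, and we state no bound when $2\le d\le7$. Kernels tuned by a robust preliminary estimator are not covered.

## 4 Theoretical Assessment

Section 4.1 gives the estimate responsible for the critical dimension. Section 4.2 identifies the optimal contamination level, and Section 4.3 extends the impossibility beyond Stein discrepancies.

### 4.1 The Signal from a Thin Gaussian

The information that clean data supply about the eigenvalue $\lambda$ of $\theta_{u,\lambda}$ is an average of a feature against $u\cdot X$. A direct bound gives order $\lambda^{-1/2}$. For typical $u$ and $d\ge3$ there is further cancellation.

**Lemma 1.** Let $d\ge2$ and $\lambda\ge2$. Let $f$ be a measurable map into a separable Hilbert space with $|x|\,\|f(x)\|\le m$ for all $x$. Then

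$$
\mathbb E_u\big\|\mathbb E_{X\sim\mathbb P_{u,\lambda}}[(u\cdot X)f(X)]\big\|^2\le Cm^2r_d(\lambda)^2 .
$$

See Appendix A.1 for the proof.

### 4.2 The Optimal Contamination Level

**Theorem 1 (Limit over all kernels).** Each of the following implies $\epsilon\le Cr_d(\kappa)$:

1. $d\ge2$ and $K$ is spread-stable at level $\epsilon$;
2. $d\ge2$ and $K$ is isotropic and centre-stable at level $\epsilon$;
3. $d=1$ and $K$ is centre-stable at level $\epsilon$.

In particular, the bound holds in every dimension for every stable kernel.

**Theorem 2 (Attainment).** In every dimension, $K_\star$ is stable at level $c\,\kappa^{-\min(d,4)/4}$.

These are proved in Appendices A.2 and A.3.

**Remark 1 (Learning rates).** Part 1 still holds if $\Lambda(\mathbb P)$ is replaced by $\beta(\mathbb P)\Lambda(\mathbb P)$ in Definition 1, for an arbitrary rule $\beta(\mathbb P)>0$. This is shown in Appendix A.2.

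**Remark 2 (Intractable likelihoods).** Part 1 also holds for $p_\theta(x)\propto p_0(x)e^{-x^\top\theta x/2}$, where $p_0$ is positive, bounded and $C^1$, with $C$ depending on $p_0$. The map $\Lambda$ is unchanged, and Lemma 1 applies to $fp_0$. The normaliser $\mathbb P_{u,\lambda}(p_0)$ is at least $\frac12\min_{|x|^2\le2d}p_0(x)$ by Markov's inequality.

The same effect occurs in finite samples, and the contaminant need not depend on the true parameter.

**Corollary 1 (One outlier).** Let $d\ge4$, $K\ne0$ and $n\le c\kappa$. There is a point $y$ with the following property. Draw $u$ uniformly, and then draw $n$ independent observations from $\mathbb P_{u,\kappa}$. With probability at least $0.9$, appending $y$ to the sample multiplies $n\Lambda(\mathbb P_n)[uu^\top]$ by at least $c\kappa/n$.

### 4.3 Indistinguishability by Pairwise Statistics

The next result makes no use of least squares, positive definiteness or Stein's identity.

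**Theorem 3 (Exact collisions).** Fix $N$, and let constants depend on $d$ and $N$. Consider measurable functions of polynomial growth in either of two settings:

1. $g_1,\dots,g_N$ on $\mathbb R^d$, with $d\ge6$ and $C\kappa^{-1}\le\epsilon\le1$;
2. $q_1,\dots,q_N$ on $\mathbb R^d\times\mathbb R^d$, with $d\ge8$ and $C\kappa^{-(d-3)/(d+1)}\le\epsilon\le1$.

Then there are a unit vector $u$ and distributions $\mathbb P^{(1)}\in\mathcal B_\epsilon(\theta_{u,\kappa})$ and $\mathbb P^{(2)}\in\mathcal B_\epsilon(\theta_{u,\kappa/8})$ such that, for every $j$,

$$
\mathbb P^{(1)}(g_j)=\mathbb P^{(2)}(g_j)\ \text{ in setting 1},\qquad
q_j(\mathbb P^{(1)},\mathbb P^{(1)})=q_j(\mathbb P^{(2)},\mathbb P^{(2)})\ \text{ in setting 2}.
$$

Moreover, $\int e^{|x|}d\mathbb P^{(i)}\le C$.

The proof is in Appendix A.4. No matrix is within a factor of two of both $\theta_{u,\kappa}$ and $\theta_{u,\kappa/8}$, so no function of these statistics is centre-stable.

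Setting 1 covers conjugate score matching with a fixed weight that, together with its derivative, grows at most polynomially. Its rate is sharp among functions of finitely many averages, because the $k_0$ posterior is such a function.

Setting 2 covers the coefficients of (1) for every kernel. The two distributions then have the same loss function, so no prior or post-processing of that loss can separate them. Adapting the kernel to the covariance matrix of the data does not remove the difficulty.

**Corollary 2 (Covariance-adapted kernels).** Let $d\ge8$ and $C\kappa^{-(d-3)/(d+1)}\le\epsilon\le1$. Suppose a kernel in $C_b^{1,1}$ is chosen as an arbitrary function of the covariance matrix of the data distribution. Then, for some $u$, there are sequences in $\mathcal B_\epsilon(\theta_{u,\kappa})$ and $\mathcal B_\epsilon(\theta_{u,\kappa/8})$ along which the losses (1) converge coefficientwise to the same quadratic.

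## 5 Conclusion

Robust score-based inference has been pursued in three ways. The first inserts fixed weights into a quadratic loss (Barp et al., 2019; Matsubara et al., 2022; Altamirano et al., 2023). The second lets the weights depend on the parameter, giving up the linear estimating equation (Eguchi, 2025). The third calls on a separate robust procedure, such as a median of means (Schwank et al., 2025) or a robust scatter estimate inside the weight (Bharti et al., 2026).

Our results give a limit for the first approach. For Gaussian precision matrices, a well-designed kernel improves the tolerated contamination by a power of $\kappa$ in dimensions one to three. From dimension four it gains at most a constant over the weighted linear kernel, if centre and spread must both be stable. Affine equivariant scatter estimators, by comparison, have breakdown points that do not depend on $\kappa$ (Maronna, 1976). Matsubara et al. (2022) listed dependence on the coordinate system as a limitation of KSD-Bayes, and Theorems 1 and 2 measure its cost.

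We leave open whether a non-isotropic kernel can keep its centre stable beyond $r_d(\kappa)$, where its spread must already be unstable.

## References

Altamirano, M., Briol, F.-X. and Knoblauch, J. (2023). Robust and scalable Bayesian online changepoint detection. *ICML*.

Atkinson, K. and Han, W. (2012). *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer.

Barp, A., Briol, F.-X., Duncan, A., Girolami, M. and Mackey, L. (2019). Minimum Stein discrepancy estimators. *NeurIPS*.

Bharti, A., Dellaporta, C., Hikida, Y. and Briol, F.-X. (2026). Amortised and provably-robust simulation-based inference. arXiv:2602.11325.

Brešar, M. and Šemrl, P. (1999). On locally linearly dependent operators and derivations. *Trans. Amer. Math. Soc.* 351.

Cribeiro-Ramallo, J., Aich, A., Kalinke, F., Aich, A. B. and Szabó, Z. (2025). The minimax lower bound of kernel Stein discrepancy estimation. arXiv:2510.15058.

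Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Eguchi, S. (2025). Robust inference using density-powered Stein operators. arXiv:2511.03963.

Goreinov, S. A. and Tyrtyshnikov, E. E. (2001). The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* 280.

Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. *ICLR*.

Liu, X. and Briol, F.-X. (2024). On the robustness of kernel goodness-of-fit tests. arXiv:2408.05854.

Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter. *Ann. Statist.* 4.

Matsubara, T., Knoblauch, J., Briol, F.-X. and Oates, C. J. (2022). Robust generalised Bayesian inference for intractable likelihoods. *J. R. Stat. Soc. B* 84. arXiv:2104.07359.

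Natterer, F. (1986). *The Mathematics of Computerized Tomography*. Wiley.

Schwank, R., McCormack, A. and Drton, M. (2025). Robust score matching. arXiv:2501.05105.

# Supplementary Material

Appendix A proves the results of Section 4. It relies on four auxiliary lemmas, numbered 2 to 5, which are stated and proved in Appendix B.

## A Proofs of Theoretical Results

Two pieces of notation recur. First, for a function $\rho$ on $\mathbb R$, define the measure

$$
[\rho]_u(dx)=(2\pi)^{-(d-1)/2}e^{-|x|^2/2}\rho(u\cdot x)\,dx .
$$

Its total variation is at most $\|\rho\|_1$. For $s=1/(\lambda-1)$ we have $\mathbb P_{u,\lambda}=\sqrt{1+s}\,[\varphi_s]_u$.

Second, suppose $K=kI$ with $k(x,y)=\langle\phi(x),\phi(y)\rangle$. Let $F=F(\mathbb P)$ and $B=B(\mathbb P)$ have Hilbert-valued rows $F_i=\int x_i\phi\,d\mathbb P$ and $B_i=\int\partial_i\phi\,d\mathbb P$, and put $G=FF^*$. Then (1) equals $\|B-\theta F\|^2$, so

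$$
\Lambda[U]=\operatorname{tr}(UGU),\qquad TG+GT=BF^*+FB^*,\qquad B(\mathbb P_\theta)=\theta F(\mathbb P_\theta). \tag{2}
$$

If $K$ is isotropic and $\mathbb P$ is invariant under sign changes of the coordinates, then $G$ is diagonal.

### A.1 Proof of Lemma 1

Let $s=1/(\lambda-1)\le1$ and $\tilde f=fe^{-|x|^2/2}$. Since $t\varphi_s(t)=-s\varphi_s'(t)$, the quantity to be bounded is at most

$$
Cs^2\,\mathbb E_u\Big\|\int\tilde f(x)\varphi_s'(u\cdot x)\,dx\Big\|^2. \tag{3}
$$

For $d\ge4$, Lemma 2(b) bounds (3) by $Cs^2m^2(\int_0^\infty r^{d-4}e^{-r^2/2}dr)^2\lesssim s^2m^2$.

For $d\in\{2,3\}$, Lemma 2(a) bounds it by

$$
Cs^2\|\tilde f\|_{L^2}^2\int_0^\infty t^{3-d}e^{-st^2}dt\lesssim s^{d/2}\|\tilde f\|_{L^2}^2 .
$$

When $d=3$, we have $\|\tilde f\|_{L^2}\lesssim m$. When $d=2$, apply the bound only to $f1_{\{|x|>\sqrt s\}}$, for which $\|\tilde f\|^2_{L^2}\lesssim m^2\log\lambda$. The remaining part of the inner expectation has norm at most $m\,\mathbb P_{u,\lambda}(|X|\le\sqrt s)\lesssim m\sqrt s$. ∎

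### A.2 Proofs of Theorem 1, Remark 1 and Corollary 1

**Part 1.** Put $m_y=|y|\,\|\Phi(y)\|$ and $m=\sup_ym_y$, which is positive because $K\neq0$. Write $U=uu^\top$, so that $A(\delta_x)U=(u\cdot x)\Phi(x)u$. There is a point $y$ with $m_y>0$ and

$$
\mathbb E_u\|A(\mathbb P_{u,\kappa})U\|^2\le Cm_y^2r_d(\kappa)^2. \tag{4}
$$

If $m<\infty$, take $m_y\ge m/2$ and apply Lemma 1 to $\Phi$. If $m=\infty$, the left side is finite by polynomial growth, so take $m_y$ large.

Let $v$ be a top right singular vector of $\Phi(y)$. Then $\|A(\delta_y)U\|\ge|u\cdot y|\,|u\cdot v|\,\|\Phi(y)\|/\sqrt d$. Hence

$$
\|A(\delta_y)U\|\ge cm_y\quad\text{with probability at least }0.95. \tag{5}
$$

By (4), (5) and Markov's inequality, some $u$ satisfies $\|A(\mathbb P_{u,\kappa})U\|\le Cr_d(\kappa)\|A(\delta_y)U\|$, with a nonzero right side.

Take $\mathbb P=(1-\epsilon)\mathbb P_{u,\kappa}+\epsilon\delta_y$. Spread-stability gives $\|A(\mathbb P)U\|\le2\|A(\mathbb P_{u,\kappa})U\|$. Therefore $\epsilon\|A(\delta_y)U\|\le3\|A(\mathbb P_{u,\kappa})U\|$, and $\epsilon\le Cr_d(\kappa)$.

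**Remark 1.** For a unit vector $w\perp y$ we have $A(\delta_y)ww^\top=0$. The rescaled lower inequality in the direction $ww^\top$ thus forces $\beta(\mathbb P)\ge\beta(\mathbb P_{u,\kappa})/4$. The rescaled upper inequality then gives $\Lambda(\mathbb P)\preceq16\Lambda(\mathbb P_{u,\kappa})$. The argument above applies with 5 in place of 3.

**Part 2.** Let $\phi^o(x)=\{\phi(x)-\phi(-x)\}/2$. By isotropy, $\|\phi^o(x)\|$ depends only on $|x|$. Let $u$ be the first coordinate vector. For $\lambda\in\{\kappa,\kappa/8\}$, put

$$
f_\lambda=F_1(\mathbb P_{u,\lambda})=\mathbb E_{X\sim\mathbb P_{u,\lambda}}[(u\cdot X)\phi^o(X)].
$$

This is nonzero because $\Lambda$ is positive definite. By isotropy, the last expression has the same norm for every unit vector $u$.

Apply Lemma 1 to $\phi^o$ and choose $y$ as in Part 1. We obtain $y=ru$ such that $a=r\phi^o(y)\ne0$ and $\|f_\lambda\|\le Cr_d(\kappa)\|a\|$ for both values of $\lambda$. Rescale the kernel so that $\|a\|=1$. For $\mathbb Q=(\delta_y+\delta_{-y})/2$ we have $F_1(\mathbb Q)=a$. Write $b=B_1(\mathbb Q)$.

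For $0<z\le\epsilon$, the mixture $(\mathbb P_{u,\lambda}+z\mathbb Q)/(1+z)$ lies in $\mathcal B_\epsilon(\theta_{u,\lambda})$ and has diagonal $G$. The $(1,1)$ entry of (2) gives

$$
\ell(z):=\langle b,a\rangle+\frac{\langle b,f_\lambda\rangle}{z}
=T_{11}\Big\|a+\frac{f_\lambda}{z}\Big\|^2-\lambda\Big\langle \frac{f_\lambda}{z},a+\frac{f_\lambda}{z}\Big\rangle .
$$

Suppose that $\epsilon\ge2000\max_\lambda\|f_\lambda\|$. For $z\in\{\epsilon,\epsilon/20\}$ we then have $\|f_\lambda\|/z\le0.01$, so centre-stability gives $\ell(z)\in[0.47\lambda,2.06\lambda]$. Hence

$$
\langle b,a\rangle=\frac{20\ell(\epsilon)-\ell(\epsilon/20)}{19}\in[\lambda/3,\,5\lambda/2].
$$

The left side does not depend on $\lambda$, but the intervals for $\lambda=\kappa$ and $\lambda=\kappa/8$ are disjoint. Thus $\epsilon<2000\max_\lambda\|f_\lambda\|\le Cr_d(\kappa)$.

**Part 3.** In dimension one, $A(\mathbb P)$ is a vector. Let $a_\theta=A(\mathbb P_\theta)$, which is nonzero, and let $a(t)=(1-t)a_1+ta_\kappa$. Stein's identity gives

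$$
T\big((1-t)\mathbb P_1+t\mathbb P_\kappa\big)-1=(\kappa-1)\,\frac{t\,\ell(t)}{\|a(t)\|^2},\qquad \ell(t)=\langle a(t),a_\kappa\rangle .
$$

At $t=1-\epsilon$ the left side is at least $\kappa/2-1$. By Cauchy–Schwarz, $\|a(1-\epsilon)\|\le3\|a_\kappa\|$. Thus $\epsilon\|a_1\|\le4\|a_\kappa\|$, and $\|a(t)\|\le4\|a_\kappa\|/\epsilon$ on $[0,1]$.

For $t\le\epsilon$ the left side has modulus at most 1, so

$$
t|\ell(t)|\le M:=\frac{16\|a_\kappa\|^2}{\epsilon^2(\kappa-1)} .
$$

The function $\ell$ is affine. Extrapolating from $t=\epsilon/2$ and $t=\epsilon$ gives $\|a_\kappa\|^2=\ell(1)\le7M/\epsilon^2$. Hence $\epsilon^4\le112/(\kappa-1)$. ∎

**Corollary 1.** Let $V=\sum_{i\le n}A(\delta_{x_i})U$. Under $\mathbb P_{u,\kappa}$,

$$
\mathbb E\big[(u\cdot X)^2/|X|^2\big]\le\kappa^{-1}\mathbb E[1/\chi^2_{d-1}]\le\kappa^{-1}.
$$

Separate the mean and variance of $V$ given $u$, and choose $y$ as in (4). This gives

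$$
\mathbb E\|V\|^2\lesssim m_y^2(n^2/\kappa^2+n/\kappa)\lesssim m_y^2\,n/\kappa .
$$

By (5) and Markov's inequality, $\|A(\delta_y)U\|\ge c\sqrt{\kappa/n}\,\|V\|$ with probability at least $0.9$. Appending $y$ changes $\|V\|^2/n$ into $\|V+A(\delta_y)U\|^2/(n+1)$. The claim follows when $n/\kappa$ is small enough. ∎

### A.3 Proof of Theorem 2

For $d\ge2$ we verify the conditions of Lemma 3 with $\eta=\kappa^{-\min(d,4)/4}$. Work in an eigenbasis of $\theta$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. The quantities $\|\phi\|^2$, $\|\nabla\phi\|^2$ and $g_i=G(\mathbb P_\theta)_{ii}$ are additive over summands of the kernel.

For $D=(\theta+\tau I)^{-1}$ and any vector $v$, Gaussian integration gives

$$
\mathbb E_{X\sim\mathbb P_\theta}\big[XX^\top e^{-\kappa(v\cdot X)^2/2-\tau|X|^2/2}\big]
=\frac{\det(\theta D)^{1/2}}{(1+\kappa v^\top Dv)^{1/2}}\,D',\qquad D'=(D^{-1}+\kappa vv^\top)^{-1}. \tag{6}
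$$

If $\tau\le\lambda_d$, then $D_{ii}\asymp1/\lambda_i$ and $\det(\theta D)\asymp1$.

**The kernel $k_0$, and $d\ge4$.** The feature map is $\phi(x)=xe^{-|x|^2/2}$, so $|x|\,\|\phi\|$ and $\|\nabla\phi\|$ are bounded. Formula (6) with $v=0$ gives $g_i\asymp\lambda_i^{-2}$. Lemma 3 therefore applies with $\eta=1/\kappa$. This summand also supplies condition (ii) when $d=2$ or $3$.

**The case $d=3$.** The additional features are

$$
\phi_v(x)=\kappa^{3/4}(v\cdot x)e^{-\kappa(v\cdot x)^2/2-|x|^2/2}.
$$

Since $v\cdot x$ is uniform on $[-|x|,|x|]$, we have $\mathbb E_v\phi_v(x)^2\lesssim e^{-|x|^2}/|x|$. Also $|\nabla\phi_v|\lesssim\kappa^{3/4}$. This proves condition (i).

Note that $D'v=Dv/(1+\kappa v^\top Dv)$ and $\kappa v^\top Dv\ge1/2$. By (6), the contribution of these features to $g_i$ is comparable to

$$
\kappa^{-3/2}\lambda_i^{-2}\,\mathbb E_v\big[v_i^2(v^\top\theta^{-1}v)^{-3}\big].
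$$

For $f$ homogeneous of degree $-3$, a change of variables gives $\mathbb E_vf(v)=\det(\theta)^{1/2}\,\mathbb E_vf(\theta^{1/2}v)$. Take $f(x)=x_i^2|x|(x^\top\theta^{-1}x)^{-3}$. The last expectation becomes

$$
\det(\theta)^{1/2}\lambda_i\,\mathbb E_v\big[v_i^2|\theta^{1/2}v|\big]\asymp\lambda_i\sqrt{\lambda_1\det\theta}.
$$

Including $k_0$, we obtain $g_i\asymp\lambda_i^{-2}(1+\gamma\lambda_i)$, where $\gamma=\kappa^{-3/2}\sqrt{\lambda_1\det\theta}\ge\kappa^{-3/2}\lambda_1$. Condition (iii) follows, because

$$
\frac{\min_i\lambda_ig_i}{\max_i\lambda_i\sqrt{g_i}}\asymp\frac{\sqrt{1+\gamma\lambda_1}}{\lambda_1}\ge\kappa^{-3/4}.
$$

**The case $d=2$.** The additional features are

$$
\phi_{v,\tau}(x)=(\kappa\tau)^{1/4}x\,e^{-\kappa(v\cdot x)^2/2-\tau|x|^2/2}.
$$

Put $L=1+\sqrt\kappa|x|$. Then

$$
\mathbb E_ve^{-\kappa(v\cdot x)^2/2}\lesssim\frac1L,\qquad
\sum_{\tau\in\mathcal T}\sqrt\tau e^{-\tau|x|^2/2}\lesssim\frac{\sqrt\kappa}L,
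$$

and

$$
\|\nabla\phi_{v,\tau}\|^2\lesssim\sqrt{\kappa\tau}\,L^2e^{-\kappa(v\cdot x)^2/2-\tau|x|^2/2}.
$$

It follows that $\|\phi(x)\|^2\lesssim e^{-|x|^2/2}$ and $\|\nabla\phi\|^2\lesssim\kappa$. This proves condition (i), and also $g_i\lesssim1/\lambda_i$.

For a lower bound on $g_i$, keep only the scale $\tau\in\mathcal T\cap(\lambda_2/2,\lambda_2]$ and the directions with $|v_2|\sqrt{\lambda_1/\lambda_2}\in[1/4,1/2]$. These directions have probability $\asymp\sqrt{\lambda_2/\lambda_1}$ and satisfy $1+\kappa v^\top Dv\asymp\kappa/\lambda_1$. With $v_\perp=(-v_2,v_1)$,

$$
D'=\frac{D+\kappa\det(D)\,v_\perp v_\perp^\top}{1+\kappa v^\top Dv}.
$$

Hence $(D'_{i2})^2\gtrsim1/(\lambda_i\lambda_2)$ for $i=1,2$. By (6),

$$
g_i\gtrsim\sqrt{\kappa\lambda_2}\cdot\frac{\lambda_1}{\kappa}\cdot\frac1{\lambda_i\lambda_2}\cdot\sqrt{\frac{\lambda_2}{\lambda_1}}=\frac{1}{\lambda_i}\sqrt{\frac{\lambda_1}\kappa}.
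$$

Since $\max_i\lambda_i\sqrt{g_i}\lesssim\sqrt{\lambda_1}$, condition (iii) holds with $\eta=\kappa^{-1/2}$.

**The case $d=1$.** Here we argue directly. The features are $\phi_\tau(x)=\tau^{3/4}xe^{-\tau x^2/2}$. For any $\mathbb Q$,

$$
F(\mathbb P_\theta)_\tau=\frac{\tau^{3/4}\theta^{1/2}}{(\theta+\tau)^{3/2}},\qquad |F(\mathbb Q)_\tau|\le\tau^{-1/4},\qquad|B(\mathbb Q)_\tau|\le\tau^{3/4}.
$$

The scale $\tau\in(\theta/2,\theta]$ shows that $\|F(\mathbb P_\theta)\|\gtrsim\theta^{-1/4}$, whereas $\|F(\mathbb Q)\|\lesssim1$. This gives spread-stability at $\epsilon=c\kappa^{-1/4}$.

For $\mathbb P=(1-\epsilon)\mathbb P_\theta+\epsilon\mathbb Q$,

$$
T(\mathbb P)-\theta=\epsilon\,\frac{\langle F(\mathbb P),B(\mathbb Q)-\theta F(\mathbb Q)\rangle}{\|F(\mathbb P)\|^2}.
$$

The coordinate bounds give $|\langle F(\mathbb P_\theta),B(\mathbb Q)\rangle|\le\sqrt\theta\,|\mathcal T|$ and $|\langle F(\mathbb Q),B(\mathbb Q)\rangle|\lesssim\sqrt\kappa$. Therefore

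$$
|T(\mathbb P)-\theta|/\theta\lesssim\epsilon\log\kappa+\epsilon^2\sqrt\kappa+\epsilon\kappa^{1/4}.
$$

For small $c$, the left side is at most $1/2$. ∎

### A.4 Proofs of Theorem 3 and Corollary 2

Constants here depend on $d$ and $N$. Add the constant function 1 to the list of statistics, and symmetrise each $q_j$. Put

$$
s_1=\frac1{\kappa-1},\qquad s_2=\frac1{\kappa/8-1},\qquad
\psi=\varphi_{s_1}-\varphi_{s_2}=-\frac12\int_{s_1}^{s_2}\varphi_s''\,ds .
$$

We multiply measures by $e^{|x|}$, marking this with a bar, and divide each statistic by the same weight in each argument. The statistics become bounded and their values do not change.

Let $\epsilon_0$ be $\kappa^{-1}$ in setting 1 and $\kappa^{-(d-3)/(d+1)}$ in setting 2. We may assume that $\epsilon_0$ is small, since otherwise the claim is vacuous for large $C$.

It suffices to add nonnegative measures of weighted mass $O(\epsilon_0)$ to $[\varphi_{s_1}]_u$ and $[\varphi_{s_2}]_u$ so that all statistics agree. The constant statistic then forces equal total masses $1+O(\epsilon_0)$. After normalisation, each measure dominates $1-O(\epsilon_0)$ times its Gaussian, and $e^{|x|}$ has bounded integral.

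**Setting 1.** Let $\Delta=\overline{[\psi]_u}$. Lemma 2(b) with $j=2$ gives $\mathbb E_u|\Delta(g)|\lesssim\|g\|_\infty/\kappa$ for bounded $g$.

Apply Lemma 4 to the span of the weighted statistics, obtaining points $z_i$ and functions $w_i$. The signed measure $\mu=\sum_i\Delta(w_i)\delta_{z_i}$ agrees with $\Delta$ on that span. For some $u$, its total variation is $O(1/\kappa)$. Add $\mu^-$ to the first weighted measure and $\mu^+$ to the second.

**Setting 2.** We first use contamination to remove the low frequencies of $\psi$. Fix a real even Schwartz function $\chi$ with $\hat\chi=1$ on $[-1,1]$. Let $\delta=\kappa^{-2/(d+1)}$ and $\ell=\psi*\{\delta^{-1}\chi(\cdot/\delta)\}$. Moving the two derivatives onto $\chi$ gives

$$
\|\ell\|_1\lesssim\kappa^{-1}\delta^{-2}=\epsilon_0 .
$$

Set $\rho_1=\varphi_{s_1}+\ell^-$ and $\rho_2=\varphi_{s_2}+\ell^+$. Their difference $\psi_0=\psi-\ell$ satisfies $|\hat\psi_0(t)|\lesssim\kappa^{-1}t^21_{\{|t|\ge1/\delta\}}$. Because $d\ge8$,

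$$
\int|\hat\psi_0(t)|^2|t|^{2-d}dt\lesssim\kappa^{-2}\delta^{d-7}=\epsilon_0^4. \tag{7}
$$

We now check the hypotheses of Lemma 5 for $\nu_i=\overline{[\rho_i]_u}$, with $\eta=C\epsilon_0^2$. The bound on $\mathbb E_u|\Delta(g)|$ follows from Lemma 2(a) and (7), since $|t|\ge1$ on the support of $\hat\psi_0$.

For the two-point bound, let $|f|\le1$. Put $\rho=\rho_1+\rho_2$ and $f_y(x)=f(y,x)e^{|x|-|x|^2/2}$. Then

$$
\mathbb E_u|f(S,\Delta)|\lesssim\int e^{|y|-|y|^2/2}\;\mathbb E_u\Big[\rho(u\cdot y)\Big|\int f_y(x)\psi_0(u\cdot x)\,dx\Big|\Big]dy. \tag{8}
$$

Fix $y\neq0$ and take it along the first axis. Write $u=(\tau,av)$, where $a=\sqrt{1-\tau^2}$ and $v$ is uniform on the sphere in $\mathbb R^{d-1}$. The density of $\tau$ is proportional to $a^{d-3}$.

For fixed $x_1$ and $\tau$, the function $t\mapsto\psi_0(\tau x_1+at)$ has Fourier modulus $a^{-1}|\hat\psi_0(\cdot/a)|$. Lemma 2(a) in dimension $d-1$, together with (7), gives

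$$
\mathbb E_v\Big|\int f_y(x)\psi_0(u\cdot x)\,dx\Big|\lesssim a^{(1-d)/2}\epsilon_0^2\int\|f_y(x_1,\cdot)\|_{L^2}\,dx_1\lesssim a^{(1-d)/2}\epsilon_0^2 .
$$

Since $a^{d-3}a^{(1-d)/2}\le1$, the expectation in (8) is at most

$$
C\epsilon_0^2\int\rho(|y|\tau)\,d\tau\lesssim\epsilon_0^2/|y| .
$$

Thus (8) is $O(\epsilon_0^2)$. Lemma 5 now supplies measures of mass $O(\epsilon_0)$ that make all the statistics agree. ∎

**Corollary 2.** The distributions in Theorem 3 have covariance at most $C'I$, where $C'$ does not depend on the kernel. Let $\Sigma_*=2C'I$. Apply the theorem, at level $\epsilon/2$, to the coefficients of (1) for the kernel assigned to $\Sigma_*$.

Mix into $\mathbb P^{(i)}$, with weight $1/j$, a Gaussian with the same mean and with covariance $j\Sigma_*-(j-1)\operatorname{Cov}(\mathbb P^{(i)})$. Each mixture has covariance exactly $\Sigma_*$, so it selects that kernel. Its contamination level is at most $\epsilon$ for large $j$. Since $\Phi$ and $b$ are bounded, $A$ and $b$ change by $O(j^{-1/2})$ as $j\to\infty$. ∎

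## B Auxiliary Theoretical Results

### B.1 Smoothing by Hyperplane Averages

The following are versions of classical estimates for Radon transforms (see Natterer, 1986). We prove the forms needed above.

**Lemma 2.** Let $d\ge2$, and let $f$ be an integrable map from $\mathbb R^d$ into a separable Hilbert space.

(a) For a Schwartz function $\psi$ on $\mathbb R$,

$$
\mathbb E_u\Big\|\int f(x)\psi(u\cdot x)\,dx\Big\|^2\lesssim\|f\|_{L^2}^2\int|\hat\psi(t)|^2|t|^{1-d}dt .
$$

(b) If $j\in\{1,2\}$ and $d\ge2j+2$, then uniformly in $s>0$,

$$
\Big(\mathbb E_u\Big\|\int f(x)\varphi_s^{(j)}(u\cdot x)\,dx\Big\|^2\Big)^{1/2}\lesssim\int_0^\infty r^{d-j-2}\sup_{|x|=r}\|f(x)\|\,dr .
$$

*Proof.* (a) The inner integral equals $(2\pi)^{-1}\int\hat\psi(t)\hat f(-tu)\,dt$. Apply Cauchy–Schwarz with weight $|t|^{d-1}$, average over $u$, and use Plancherel's theorem in polar coordinates.

(b) Let $\omega_d(t)=(1-t^2)^{(d-3)/2}$, and let $P_{l,d}$ be the Gegenbauer polynomial for dimension $d$, normalised by $P_{l,d}(1)=1$. We use three standard facts, valid for $d\ge2$ (Atkinson and Han, 2012).

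- We have $|P_{l,d}|\le1$ on $[-1,1]$.
- By the Funk–Hecke formula, spherical harmonics diagonalise the operator on the sphere with kernel $g(u\cdot v)$. Its eigenvalues are $c_d\int_{-1}^1gP_{l,d}\,\omega_d$.
- Rodrigues' formula states that

$$
\omega_dP_{l,d}=\frac{(-1)^l\,\Gamma(\frac{d-1}2)}{2^l\,\Gamma(l+\frac{d-1}2)}\,\frac{d^l}{dt^l}(1-t^2)^{l+(d-3)/2}.
$$

For $d\ge4$, the last formula gives $(\omega_dP_{l,d})'=-(d-3)\,\omega_{d-2}P_{l+1,d-2}$, and $\omega_d(\pm1)=0$. Take $g(t)=\varphi_s^{(j)}(rt)$ and integrate by parts $j$ times. Every eigenvalue has modulus at most

$$
Cr^{-j}\int_{-1}^1\varphi_s(rt)(1-t^2)^{-1/2}dt\lesssim r^{-j-1}.
$$

The last step uses $\int\varphi_s=1$ on $|t|\le1/2$ and $\varphi_s(z)\le1/|z|$ elsewhere.

This operator bound extends coordinatewise to Hilbert-valued functions. Polar coordinates and Minkowski's inequality complete the proof. ∎

### B.2 A Sufficient Condition for Stability

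**Lemma 3.** Let $K$ be isotropic with feature map $\phi$, and let $0<\eta\le1$. In an eigenbasis of $\theta\in\Theta_\kappa$, write $\theta=\operatorname{diag}(\lambda_i)$ and $G_0=G(\mathbb P_\theta)=\operatorname{diag}(g_i)$. Suppose that, uniformly in $x$ and $\theta$,

(i) $|x|\,\|\phi(x)\|\lesssim1$ and $\|\nabla\phi(x)\|\lesssim1/\eta$;

(ii) $g_i\gtrsim\lambda_i^{-2}$;

(iii) $\eta\max_i\lambda_i\sqrt{g_i}\lesssim\min_i\lambda_ig_i$.

Then $K$ is stable at level $\epsilon=c\eta$.

*Proof.* Let $\mathbb P=(1-\epsilon)\mathbb P_\theta+\epsilon\mathbb Q$. Condition (iii) gives $\sqrt{g_i}\gtrsim\eta$, and (i) gives $\|F(\mathbb Q)\|\lesssim1$. For small $c$, the triangle inequality applied to $F^*v$, $v\in\mathbb R^d$, yields

$$
\tfrac14G_0\preceq G\preceq4G_0 .
$$

By (2), this proves positive definiteness and spread-stability.

Also by (2), $T-\theta=E_1+E_2$, where

$$
E_aG+GE_a=R_aF^*+FR_a^*,\qquad R_1=\epsilon B(\mathbb Q),\qquad R_2=-\epsilon\,\theta F(\mathbb Q).
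$$

The equation for $E_1$ says that $E_1F$ is the orthogonal projection of $R_1$ onto $\{UF:U=U^\top\}$. Hence

$$
\sum_{i,j}(E_1)_{ij}^2\,g_j\le4\|R_1\|^2\lesssim(\epsilon/\eta)^2 .
$$

Condition (ii) and symmetry give $|(E_1)_{ij}|\lesssim(\epsilon/\eta)\min(\lambda_i,\lambda_j)$. Thus $\pm E_1\preceq C(\epsilon/\eta)\theta$.

For $E_2$, put $M=\|G^{1/2}R_2\|$, so that $M\lesssim\epsilon\max_i\lambda_i\sqrt{g_i}$. Let $(\gamma_i,v_i)$ be orthonormal eigenpairs of $G$. Then $\|F^*v_i\|=\sqrt{\gamma_i}$ and $\|R_2^*v_i\|\le M/\sqrt{\gamma_i}$. The equation for $E_2$ gives

$$
(\gamma_i+\gamma_j)|v_i^\top E_2v_j|\le M\Big(\sqrt{\gamma_j/\gamma_i}+\sqrt{\gamma_i/\gamma_j}\Big).
$$

Equivalently, $\sqrt{\gamma_i\gamma_j}\,|v_i^\top E_2v_j|\le M$. Using (iii),

$$
\pm E_2\preceq dMG^{-1}\preceq\frac{4dM}{\min_i\lambda_ig_i}\,\theta\preceq C(\epsilon/\eta)\theta .
$$

For small $c$ we conclude that $\pm(T-\theta)\preceq\theta/2$. ∎

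### B.3 Exact Matching of Statistics

The two remaining lemmas use the maximal-volume principle (see Goreinov and Tyrtyshnikov, 2001). Step 3 of Lemma 5 is a quantitative form of the fact that a locally linearly dependent space of operators contains an element of small rank (see Brešar and Šemrl, 1999).

**Lemma 4.** Let $W$ be a $p$-dimensional space of bounded functions. There are points $z_1,\dots,z_p$ and functions $w_1,\dots,w_p\in W$ with $\|w_i\|_\infty\le2$ such that $w=\sum_iw(z_i)w_i$ for all $w\in W$.

*Proof.* For a basis $f_i$, choose the points so that $|\det[f_i(z_j)]|$ is at least half its supremum. Then apply Cramer's rule. ∎

**Lemma 5.** Let $\mathcal Q$ be an $N$-dimensional space of bounded measurable symmetric functions of two variables. Let $(\nu_1,\nu_2)$ be a random pair of finite measures, and put $S=\nu_1+\nu_2$ and $\Delta=\nu_1-\nu_2$. Suppose that

$$
\mathbb E|\Delta(g)|\le\eta\|g\|_\infty,\qquad\mathbb E|f(S,\Delta)|\le\eta\|f\|_\infty
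$$

for all deterministic bounded measurable $g$ and $f$, where $0<\eta\le c_N$.

Then, for some realisation, there are finitely supported measures $\mu_1,\mu_2\ge0$ of mass at most $C_N\sqrt\eta$ such that

$$
q(\nu_1+\mu_1,\nu_1+\mu_1)=q(\nu_2+\mu_2,\nu_2+\mu_2)\qquad\text{for all }q\in\mathcal Q.
$$

*Proof.* In this proof, constants and the sizes of finite sets are bounded in terms of $N$ alone. Put $J=N^2$.

**Step 1: a finite set that detects approximate rank.** Let $m_j(q)$ be the supremum of $|\det[q(y_a,z_b)]_{a,b\le j}|$ over all choices of points, with $m_0=1$. As $q$ varies, these determinants span a space of functions of dimension at most $N^j$. By Lemma 4 there is a finite set $Z_0$ such that the matrix $q^0=q|_{Z_0\times Z_0}$ satisfies

$$
m_j(q)\lesssim m_j(q^0)\qquad\text{for all }q\in\mathcal Q,\ j\le J+1.
$$

Apply Lemma 4 again, to $W=\operatorname{span}\{q(x,\cdot):q\in\mathcal Q,\ x\in Z_0\}$, obtaining $z_i$ and $w_i$. Set $Z=Z_0\cup\{z_i\}$ and

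$$
\tilde q(y,z)=q(y,z)-\sum_iq(y,z_i)w_i(z).
$$

Let $\varsigma(q)$ be the $(J+1)$-th largest singular value of $q|_{Z\times Z}$, taken to be zero if there is none. We claim that

$$
\|\tilde q\|_\infty\lesssim\varsigma(q). \tag{9}
$$

Let $j=\min(J,\operatorname{rank}q^0)$, and choose a $j\times j$ minor of $q^0$ with largest modulus. Border it with a row $y$ and a column $z$. The ratio of the two determinants is $q(y,z)-w_y(z)$ for some $w_y\in W$. Its modulus is at most $Cm_{j+1}(q^0)/m_j(q^0)$.

For a matrix of bounded size, $m_j$ is comparable to the product of the $j$ largest singular values. The last ratio is therefore $O(\varsigma(q))$, and it is zero when $j<J$. The map $g\mapsto g-\sum_ig(z_i)w_i$ has bounded norm and annihilates $W$, so (9) follows.

**Step 2: choice of realisation.** The objects in Step 1 are deterministic, and $\{\tilde q:q\in\mathcal Q\}$ has dimension at most $N$. Apply Lemma 4 to that space. Then apply the hypotheses to the resulting basis, to its sections at points of $Z$, and to the $w_i$.

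Summing these finitely many expectations gives one realisation for which, for all $q\in\mathcal Q$,

$$
|\Delta(w_i)|\lesssim\eta,\qquad|\tilde q(S,\Delta)|+\sum_{x\in Z}|\tilde q(x,\Delta)|\lesssim\eta\|\tilde q\|_\infty .
$$

Identify vectors in $\mathbb R^Z$ with measures on $Z$. By (9) and the definition of $\tilde q$, every $t\in[0,2]^Z$ satisfies

$$
|q(S+t,\Delta)|\lesssim\eta\Big(\max_{x\in Z}|q(S+t,x)|+\varsigma(q)\Big). \tag{10}
$$

**Step 3: a common perturbation.** Fix $0<e\le1$. We show that some $t^*\in[e,2e]^Z$ satisfies

$$
e\,\varsigma(q)\lesssim\max_{x\in Z}|q(S+t^*,x)|\qquad\text{for all }q\in\mathcal Q. \tag{11}
$$

For a basis $q_1,\dots,q_N$, consider the matrix $M(t)=[q_i(S+t,x)]_{i\le N,\,x\in Z}$, which is affine in $t$. Let $r$ be its maximal rank on the cube $[e,2e]^Z$. All minors of order $r+1$ vanish on the cube, and hence identically. If $r=0$, every $q$ vanishes on $Z\times Z$ and (11) is trivial.

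Otherwise, order the basis so that the first $r$ rows attain rank $r$ somewhere on the cube. Choose $t^*$ in the cube and columns $x_1,\dots,x_r$ to maximise the modulus of the minor on those rows. Recombine the first $r$ basis elements, and subtract combinations of them from the others, so that

$$
q_i(S+t^*,x_j)=\delta_{ij}\qquad(i\le N,\ j\le r).
$$

Every minor of order $r$ on the first $r$ rows is now bounded by 1 on the cube. It is a polynomial of degree at most $N$, so it is bounded by a constant on $[0,3e]^Z$.

Let $V=\{\alpha\in\mathbb R^Z:q_i(\alpha,x_j)=0\text{ for all }i\le N,\ j\le r\}$, which has codimension at most $J$. Take $\alpha\in V$ with $\|\alpha\|_\infty\le e$, and take $x\in Z$.

- For $i\le r$, the number $q_i(S+t^*+\alpha,x)$ is the chosen minor of $M(t^*+\alpha)$ with column $x_i$ replaced by $x$. It is therefore bounded by a constant.
- For $i>r$, it is that minor bordered by row $i$ and column $x$. It is therefore zero.

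Subtract the case $\alpha=0$. If $q=\sum_ic_iq_i$, then $c_j=q(S+t^*,x_j)$ for $j\le r$, so

$$
|q(\alpha,x)|\lesssim\max_{j\le r}|q(S+t^*,x_j)| .
$$

The min–max principle for singular values now gives (11).

**Step 4: exact matching.** By (10) and (11), there is a constant $C_1$, independent of $e$, with

$$
|q(S+t^*,\Delta)|\le\frac{C_1\eta}{e}\max_{x\in Z}|q(S+t^*,x)|\qquad\text{for all }q\in\mathcal Q.
$$

The Hahn–Banach theorem gives $\xi\in\mathbb R^Z$ with $\|\xi\|_1\le C_1\eta/e$ and $q(S+t^*,\Delta+\xi)=0$ for all $q\in\mathcal Q$.

Take $e=\sqrt{C_1\eta}$, which is at most 1 for small $c_N$. Put $\mu_1=(t^*+\xi)/2$ and $\mu_2=(t^*-\xi)/2$. These are nonnegative and have mass $O(\sqrt\eta)$. By symmetry of $q$, the difference between the two values in the statement is $q(S+t^*,\Delta+\xi)=0$. ∎
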